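# ARITHMETIC CHIRP FOR PARTIAL FOURIER COMPRESSIVE IMAGING WITH DIRECTIONAL TRANSFORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives one deterministic phase mask that makes Fourier imaging maximally incoherent with localized waveforms of every position, size, aspect ratio and orientation. The waveforms must be at least one pixel wide and have a suitably regular envelope, and they may be cut off by convex polygons with boundedly many sides. This covers the DCT, the Haar wavelet and sampled curvelets and shearlets. The mask is the chirp $\exp(i\pi\sqrt3(x_1^2+x_2^2))$. On the same class, for $N$ pixels, independent random signs have coherence of order at least $\sqrt{\log N}$, and the Golay–Rudin–Shapiro mask at least $N^{1/4}$. We also determine all chirps with bounded coherence on this class. They form an explicit countable family in two dimensions, and there are none in higher dimensions. Finally, randomized rounding of the chirp gives a binary mask with coherence $\mathcal O((\log N)^{1/4})$ with high probability.

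***Index Terms*—** Compressed sensing, Fourier transform, chirp, curvelets, theta sums, quadratic forms.

## 1. INTRODUCTION

A compressive imaging system records an $N$-pixel image $\mathbf f$ through $M<N$ measurements
$$\mathbf y=\mathbf\Phi\mathbf f+\mathbf e,$$
where $\mathbf e$ is noise. Reconstruction uses a transform $\mathbf\Psi$ in which $\mathbf f$ has few significant coefficients. The standard guarantees ask that $\mathbf\Phi$ be incoherent with $\mathbf\Psi$. Fourier measurements fail this requirement for most transforms suited to images, and a common remedy is to multiply the image by a mask first.

A random mask works for any fixed basis, with a logarithmic loss in coherence [2, 3]. Gan, Liu and Shen [1] removed both the randomness and the loss by using a Golay sequence. They gave up universality in exchange, and their bounds concern the DCT and the Haar wavelet. Edges, however, are represented far more efficiently by long thin waveforms of arbitrary orientation, such as curvelets [4], shearlets [5] and wedgelets [6]. It is natural to ask whether one mask can be maximally incoherent with all of them.

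We show that the mask
$$d(x)=\exp\big(i\pi\sqrt3\,(x_1^2+x_2^2)\big),\qquad x\in\mathbb Z^2,\tag{1}$$
has this property. In its simplest form, the result says that for every convex polygon $P$ with $k$ sides and every $\xi\in\mathbb R^2$,
$$\Big|\sum_{x\in P\cap\mathbb Z^2}d(x)e^{2\pi i\xi\cdot x}\Big|\le Ck\sqrt{|P|_+}.\tag{2}$$
Here $|P|_+$ is the area of the set of points within distance 1 of $P$, and $C$ is absolute, however thin or oblique $P$ may be. The reason is arithmetic: the equation $m_1^2+m_2^2=3(y_1^2+y_2^2)$ has no nonzero integer solution. The statement becomes false if $\sqrt3$ is replaced by $\sqrt2$ or the golden ratio.

Section 2 recalls the recovery bounds and shows where existing masks fall short. Section 3 proves the coherence bound. Section 4 classifies the chirps that satisfy it and constructs binary masks. Section 5 concludes.

*Notations:* Boldface is reserved for vectors and matrices of image size, and $\mu(\mathbf A)$ is the largest modulus of an entry of $\mathbf A$. The pixel grid is $G=\{0,\dots,n-1\}^2$, with $N=n^2$. The two-dimensional DFT $\mathbf F$ is scaled to have entries of modulus one. We write $e(t)=e^{2\pi it}$, $|Q|$ for area and $\|A\|$ for the operator norm. For $k\ge1$, a *$k$-gon* is an intersection of at most $k$ half-planes, each open or closed. It may be unbounded or the whole plane. The letters $C,c$ denote positive absolute constants that may change from line to line.

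## 2. REVIEW

We consider the sampling operator
$$\mathbf\Phi=\frac1{\sqrt M}\mathbf{RFD},$$
where $\mathbf D$ is diagonal with unimodular entries, and $\mathbf R$ draws $M$ rows independently and uniformly. Let $\mathbf\Psi$ be an $L\times N$ dictionary and put $\mu=\max\{1,\mu(\mathbf{FD\Psi}^T)\}$.

If $\mathbf\Psi$ is orthonormal, $l_1$ minimization recovers a fixed $K$-sparse image with high probability once [7]
$$M\ge C\mu^2K\log N.\tag{3}$$
For any $\mathbf\Psi$, possibly redundant, suppose that
$$M\ge C\mu^2K\log^2(2\mu^2K)\log(2L).\tag{4}$$
Then [8, Theorem 1.1] gives, with high probability, $\frac12\|\mathbf f\|_2^2\le\|\mathbf{\Phi f}\|_2^2\le\frac32\|\mathbf f\|_2^2$ for all $\mathbf f=\mathbf\Psi^T\mathbf c$ with $\|\mathbf c\|_1\le\sqrt K\|\mathbf f\|_2$. Following [1], we speak of *maximal incoherence* when $\mu=\mathcal O(1)$.

Neither of the usual binary masks is maximally incoherent with the normalized indicators of parallelograms. With probability tending to one, independent signs are constant on some square of side $\lfloor\frac12\sqrt{\log_2N}\rfloor$. That square gives $\mu\ge c\sqrt{\log N}$.

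The Golay–Rudin–Shapiro sequence $r(i)=(-1)^{\sum_l i_li_{l+1}}$, where the $i_l$ are the binary digits of $i$, does much worse. For $n$ a power of two, the mask $r(x_1+nx_2)$ equals $r(x_1)r(x_2)$ when $x_1<n/2$. It is therefore 1 on half of the diagonal. For an integer $1\le b\le n/2$, let
$$P=\{0\le x_1<n/2,\ 0\le x_2-x_1<b\}.$$
The DFT of the masked indicator of $P$ has average $n/2$ over the frequencies $(l/n,-l/n)$. Since $P$ has $nb/2$ pixels, $\mu\ge\sqrt{n/(2b)}$. This is of order $N^{1/4}$ for $b=1$, and $N^{1/8}$ for the curvelet proportions $b\approx\sqrt n$.

## 3. ARITHMETIC CHIRP FOR COMPRESSIVE IMAGING

### 3.1. Atoms and Chirps

Let $\gamma(u)=\sqrt2e^{-\pi|u|^2}$ on $\mathbb R^2$. For $z=(p,w)\in\mathbb R^2\times\mathbb R^2$, define the time-frequency shift
$$\rho(z)g(u)=e\big(w\cdot(u+p/2)\big)\,g(u+p).$$
With $\omega(z,z')=p\cdot w'-p'\cdot w$, we have $\rho(z)\rho(z')=e(\omega(z,z')/2)\rho(z+z')$. A subspace of $\mathbb R^4$ on which $\omega$ vanishes has dimension at most two.

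Envelopes are measured in the norm of Feichtinger's algebra [9], $\|g\|_*=\int|\langle g,\rho(z)\gamma\rangle|\,dz$. This norm is invariant under every $\rho(z)$ and is bounded on bounded subsets of the Schwartz space. If $g\in L^2$ is continuous and $\|g\|_*<\infty$, then pointwise
$$g=\int\langle g,\rho(z)\gamma\rangle\,\rho(z)\gamma\,dz.\tag{5}$$

**Definition 1.** *An* atom *is a function on $\mathbb Z^2$ of the form*
$$\psi(x)=|\det A|^{-1/2}\,g\big(A^{-1}(x-x_0)\big)\,1_P(x),$$
*where $g$ is as in (5), $x_0\in\mathbb R^2$, $P$ is a $k$-gon, and $A$ is a real $2\times2$ matrix with $\|A^{-1}\|\le1$.*

The condition on $A$ says only that the envelope is scaled to at least one pixel in every direction. Our main result is the following.

**Theorem 1.** *For the mask (1), every atom $\psi$ and every $\xi\in\mathbb R^2$,*
$$\Big|\sum_{x\in\mathbb Z^2}d(x)e(\xi\cdot x)\psi(x)\Big|\le Ck\|g\|_*.\tag{6}$$
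*In particular, (2) holds for every bounded $k$-gon.*

Note that cropping to $G$ adds only four sides, and that a carrier frequency does not change $\|g\|_*$. Each of the following is therefore a sum of boundedly many atoms with $k\|g\|_*=\mathcal O(1)$:

- a basis vector of the DCT, the block DCT or the Haar transform;
- a normalized wedgelet whose pixel count is comparable with $|P|_+$;
- the point samples of a wavelet, curvelet or shearlet at a scale no finer than a pixel, if the generators are bounded in $\|\cdot\|_*$, as smooth band-limited constructions are.

For any union of these systems, (3) and (4) apply with $\mu=\mathcal O(1)$ under their respective hypotheses.

The proof deals with a general chirp $d_\Theta(x)=e(x^T\Theta x/2)$, where $\Theta$ is real symmetric. For any invertible $A$, define
$$S(g)=|\det A|^{-1/2}\sum_{x\in\mathbb Z^2}d_\Theta(x)e(\xi\cdot x)\,g(u),\qquad u=A^{-1}(x-x_0).$$
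We attach to it the four-dimensional lattice
$$\Lambda_A=\{(A^{-1}y,\,A^Tv):\ v=\Theta y-m,\ \ y,m\in\mathbb Z^2\}.$$
This lattice has covolume one, and $\omega$ takes integer values on it.

Let $\nu(A)$ be the number of its points in the closed unit ball, and let $\nu_\Theta=\sup_{\|A^{-1}\|\le1}\nu(A)$. By taking differences, any set of diameter at most 1 contains at most $\nu(A)$ lattice points. Hence
$$\#\{\lambda\in\Lambda_A:\ |p_1|,|p_2|,|w_1|\le1,\ |w_2|\le R\}\le C(R+1)\nu(A).\tag{7}$$

### 3.2. Coherence Analysis

The first lemma bounds smooth sums by the number of short lattice vectors.

**Lemma 1.** *For $\lambda=(A^{-1}y,A^Tv)\in\Lambda_A$, put $c_\lambda=d_\Theta(y)\,e(\xi\cdot y+x_0\cdot v-y\cdot v/2)$. Then*
$$S(g)=c_\lambda S(\rho(\lambda)g),\tag{8}$$
$$|S(\gamma)|^2=\sum_{\lambda\in\Lambda_A}c_\lambda e^{-\pi|\lambda|^2/2},\tag{9}$$
$$|S(g)|\le C\sqrt{\nu(A)}\,\|g\|_*.\tag{10}$$

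*Proof.* For integer $x$ we have $d_\Theta(x+y)=d_\Theta(x)d_\Theta(y)e(x\cdot v)$. Replacing $x$ by $x+y$ in $S(g)$ gives (8).

Next, write $|S(\gamma)|^2$ as a double sum over $x+y$ and $x$, and apply Poisson summation in $x$. The result is $\sum_\lambda c_\lambda\langle\rho(\lambda)\gamma,\gamma\rangle$, which is (9).

It follows that $|S(\gamma)|^2\le C\nu(A)$ for all $x_0$ and $\xi$. Up to a phase, replacing $\gamma$ by $\rho(z)\gamma$ only changes $x_0$ and $\xi$. So (5) gives (10). □

The second lemma is the only place where the number 3 matters.

**Lemma 2.** *If $\Theta=h\sqrt3\,I$ with $h$ a nonzero integer, then $\nu_\Theta\le C|h|$.*

*Proof.* Let $\|A^{-1}\|\le1$, and let $\lambda=(p,w)=(A^{-1}y,A^Tv)$ be nonzero, with $v=h\sqrt3\,y-m$. The prime 3 divides a nonzero sum of two squares to an even power. Therefore
$$|v|^2-2\sqrt3\,h\,y\cdot v=|m|^2-3h^2|y|^2$$
is a nonzero integer. Now $|v|\le|w|$, and $y\cdot v=p\cdot w$ whatever the shape of $A$. Thus
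$$1\le|w|^2+2\sqrt3\,|h||p||w|\le3|h||\lambda|^2.$$

On lattice vectors of length less than 1, the integer $\omega$ must vanish, so these vectors lie in a plane. They are $(3|h|)^{-1/2}$-separated, so there are at most $C|h|$ of them. Covering the closed unit ball by boundedly many sets of diameter less than 1 and taking differences completes the proof. □

These two lemmas already settle the case of smooth atoms. Sharp oblique edges need more work. If an edge is decomposed into dyadic layers, each layer thinner than a pixel may receive the same bound from (10), and summing them loses a logarithm. We show that only a few layers can actually be large.

Fix a smooth $\beta\ge0$ supported in $(1/2,2)$ with $\sum_{j\in\mathbb Z}\beta(2^js)=1$ for $s>0$. Let $\beta_0(s)=\sum_{j\le0}\beta(2^js)$, which is a smooth step function.

**Lemma 3.** *For every $\Theta$, every invertible $A$ and every half-plane $H$,*
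$$|S(g1_H)|\le C\sqrt{\nu(A)}\,\|g\|_*.$$

*Proof.* By (5) we may take $g=\gamma$. Multiplying $A$ on the right by an orthogonal matrix does not change $\nu(A)$. After doing so, and passing to the complement if necessary, we have $H=\{u_2>t\}$.

Write $\Lambda=\Lambda_A$, $\nu=\nu(A)$ and $\tilde S=\nu^{-1/2}S$, so that $|\tilde S(g)|\le C\|g\|_*$. Then
$$\tilde S(\gamma1_H)=\tilde S\big(\gamma\,\beta_0(u_2-t)\big)+\sum_{j\ge1}\sigma_j,\qquad\sigma_j=\tilde S\big(\gamma\,\beta(2^j(u_2-t))\big).$$
The first term is $\mathcal O(1)$. We will prove that $|\sigma_j|\le C$ and that
$$\#\{j:|\sigma_j|>\delta\}\le C\log(1/\delta),\qquad0<\delta<1/2.\tag{11}$$
Integrating in $\delta$ then gives $\sum_j|\sigma_j|\le C$.

*Step 1: one layer.* Let
$$B_j=\{|p_1|,|w_1|\le1,\ |p_2|\le2^{-j},\ |w_2|\le2^j\}.$$
Apply (10) to the matrix $A\,\mathrm{diag}(1,2^{-j})$ and the envelope $\gamma(u_1,t+2^{-j}u_2)\beta(u_2)$. These envelopes are bounded in the Schwartz space uniformly in $t$ and $j$. We obtain
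$$|\sigma_j|^2\le C\,2^{-j}\nu^{-1}\,\#(\Lambda\cap B_j).\tag{12}$$
By (7), $|\sigma_j|\le C$.

*Step 2: a large layer forces a sublattice.* Suppose $|\sigma_J|>\delta$, and put $T=2^J$. To prove (11), it suffices to bound the number of $j\le J$ with $|\sigma_j|>\delta$. We may assume that $\delta^2T$ exceeds a large constant, since otherwise $J\le C\log(1/\delta)$.

Let $B'=\frac13B_J$. The box $B_J$ is a union of $6^4$ translates of $\frac16B_J$. Taking differences in the most populated one, (12) gives
$$\#(\Lambda\cap B')\ge c\,\delta^2T\nu.\tag{13}$$
On $B'$ we have $|\omega|\le4/9$. So $\omega$ vanishes on the span $V$ of $\Lambda\cap B'$, and $r=\dim V$ is 1 or 2.

Let $\Gamma=\Lambda\cap V$. The $r$-dimensional volume of $B'\cap V$ is at most $CT$, and this set contains $r$ independent vectors of $\Gamma$. It therefore contains at most $CT/\det\Gamma$ points of $\Gamma$ (for $r=2$, apply Pick's theorem to their convex hull). By (13), $\det\Gamma\le C/(\delta^2\nu)$.

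Every nonzero vector of $\Lambda$ has length at least $1/\nu$, as one sees by counting its multiples. A reduced basis $\lambda_1,\dots,\lambda_r$ of $\Gamma$ satisfies $\prod_i|\lambda_i|\le2\det\Gamma$. Hence
$$|\lambda_i|\le C\delta^{-2}.\tag{14}$$

By (7) and (13), some point of $\Lambda\cap B'$ has $|w_2|\ge c\delta^2T$. Divide it by its $w_2$-coordinate to obtain $z_1=\sum_i\alpha_i\lambda_i\in V$. Let $z_0$ be the unit vector along the $w_2$-axis, and put $\eta=z_0-z_1$ and $\varepsilon=1/(\delta^2T)$. Then
$$|\eta|\le C\varepsilon,\qquad|\omega(z_1,\eta)|=|p_2(\eta)|\le C\varepsilon/T.$$
Since $\|\rho(z)\gamma-\gamma\|_*\le C|z|$, the composition rule for $\rho$ gives, for real $\tau$,
$$\|\rho(\tau z_0)\gamma-\rho(\tau z_1)\gamma\|_*\le C\varepsilon\,(|\tau|+\tau^2/T).\tag{15}$$

*Step 3: Fourier expansion along the sublattice.* For $s\in\mathbb R^r$, let $\varphi(s)=\tilde S(\rho(\sum_is_i\lambda_i)\gamma)$. On $V$, the map $\rho$ is a group homomorphism. By (8), there is thus a $\theta\in[0,1)^r$ for which $e(-\theta\cdot s)\varphi(s)$ is $\mathbb Z^r$-periodic.

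Differentiation in $s_i$ applies the operator $p\cdot\nabla+2\pi i\,w\cdot u$ to $\gamma$, where $(p,w)=\lambda_i$. By (14), all derivatives of $\varphi$ of order at most three are $\mathcal O(\delta^{-6})$. Hence
$$\varphi(s)=\sum_{m\in\mathbb Z^r}b_m\,e((m+\theta)\cdot s),\qquad|b_m|\le C\delta^{-6}(1+|m|)^{-3}.$$

As $\rho(\tau z_0)\gamma=e(\tau u_2)\gamma$, Fourier inversion gives
$$\sigma_j=\int2^{-j}\hat\beta(2^{-j}\tau)\,e(-\tau t)\,\tilde S(\rho(\tau z_0)\gamma)\,d\tau.$$
By (15), replacing the last factor by $\varphi(\tau\alpha)$ costs $\mathcal O(2^j\varepsilon)$ when $j\le J$. Therefore
$$\sigma_j=\sum_mb_m\,\beta(2^j\ell_m)+\mathcal O(2^j\varepsilon),\qquad\ell_m=m\cdot\alpha+(\theta\cdot\alpha-t).\tag{16}$$

*Step 4: counting scales.* Take $R=C\delta^{-7}$ so that the terms with $|m|>R$ total at most $\delta/2$. The error in (16) is at most $\delta/2$ when $2^j\le c\delta^3T$. This condition excludes only $\mathcal O(\log(1/\delta))$ indices $j\le J$. For each remaining $j$ with $|\sigma_j|>\delta$, there is an $m$ with
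$$|m|\le R,\qquad2^{-j-1}<\ell_m<2^{1-j}.$$

Suppose four such indices $j_1<j_2<j_3<j_4$ had all gaps at least $\log_2(72R^3)$. The four corresponding vectors $(m,1)\in\mathbb Z^{r+1}$ are linearly dependent. By Cramer's rule they satisfy a nontrivial integer relation with coefficients of size at most $6R^3$. The numbers $\ell_m$ satisfy the same relation.

Let $j_i$ be the first index with a nonzero coefficient. Its term exceeds $2^{-j_i-1}$ in modulus. The later terms total at most $18R^3\cdot2^{1-j_i}/(72R^3)=2^{-j_i-1}$, a contradiction. So the remaining indices lie in three intervals of length $\log_2(72R^3)$, and (11) follows. □

**Lemma 4.** *For every $\Theta$, every atom $\psi$ and every $\xi$,*
$$\Big|\sum_xd_\Theta(x)e(\xi\cdot x)\psi(x)\Big|\le Ck\sqrt{\nu_\Theta}\,\|g\|_*.$$
*For a bounded $k$-gon $P$, the same sum with $1_P$ in place of $\psi$ is at most $Ck\sqrt{\nu_\Theta|P|_+}$ in modulus.*

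*Proof.* By (5) we may take $g=\gamma$. Split the projection of $P$ on the $x_1$-axis into $\mathcal O(k)$ intervals, some of them single points. Choose them so that, over each interval, $P$ is cut out by one half-plane $H^+$ from above and one half-plane $H^-$ from below, either of which may be the whole plane. Over that interval, $1_P=1_{H^+}+1_{H^-}-1$.

Together with Lemmas 1 and 3, this reduces the problem to the cutoff $1_{\{x_1\ge l\}}1_H$, where $l$ is an integer and $H$ is a half-plane or the plane.

Rotate $u$ so that $x_1=x_{0,1}+au_1$, where $a\ge1$. With $s=x_1-l+1$, we have on $\mathbb Z^2$
$$1_{\{x_1\ge l\}}=\sum_{j\ge0}\beta(2^{-j}s).$$
The terms with $2^j>a$ add up to a function of $u$ whose derivatives are uniformly bounded. By Lemma 3 they contribute at most $C\sqrt{\nu_\Theta}$.

For $2^j\le a$, use the matrix $A_j=A\,\mathrm{diag}(2^j/a,1)$. Its inverse has first row $(2^{-j},0)$ and the same second row as $A^{-1}$. Thus $\|A_j^{-1}\|\le2$ and $\nu(A_j)\le C\nu(2A_j)\le C\nu_\Theta$. In the variables $(2^{-j}s,u_2)$, the envelope of this term is uniformly bounded in the Schwartz space. By Lemma 3 the term contributes at most $C\sqrt{\nu_\Theta2^j/a}$. Summing the geometric series proves the first claim.

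For the second, John's theorem gives an ellipse $\{x_0+Au:|u|\le1\}$ of area at most $4|P|_+$ that contains the unit neighbourhood of $P$. This ellipse contains a unit disc, so $\|A^{-1}\|\le1$. Take for $g$ a fixed smooth bump equal to 1 on the unit disc. □

Theorem 1 follows from Lemmas 2 and 4 with $h=1$. By Parseval's identity, (2) is sharp in order for bounded $k$ whenever $P$ has about $|P|_+$ pixels.

When each pixel averages the scene over its area, the dependence on $k$ and the restriction on width both disappear.

**Corollary 1.** *For the mask (1), every bounded convex set $Q\subset\mathbb R^2$ and every $\xi$,*
$$\Big|\sum_xd(x)e(\xi\cdot x)\,\big|Q\cap(x+[0,1)^2)\big|\Big|\le C\sqrt{|Q|}.$$

*Proof.* The sum equals $\int_Q\tilde d$, where $\tilde d(u)=d(\lfloor u\rfloor)e(\xi\cdot\lfloor u\rfloor)$.

First let $Q$ be a triangle with longest side $a$ and corresponding height $b$. If $a\le1$, the bound is trivial. If $b\ge1$, average (2) over the translates $Q-s$ with $s\in[0,1)^2$.

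Suppose $b<1<a$. By symmetry, we may assume that the longest side has slope $\alpha$ with $|\alpha|\le1$. Slice $Q$ into segments $\{(t,\alpha t+\alpha'):t\in I\}$. The integral $\int_I\tilde d(t,\alpha t+\alpha')\,dt$ is the average over $\tau\in[0,1)$ of the sum in (2) for the parallelogram
$$\{x:\ x_1+\tau\in I,\ \ 0\le\alpha(x_1+\tau)+\alpha'-x_2<1\}.$$
It is therefore $\mathcal O(\sqrt a)$. Integrating in $\alpha'$ gives $Cb\sqrt a\le C\sqrt{ab}$.

For general $Q$, we may assume by approximation that it is smooth and strictly convex. It suffices to partition $Q$, up to a null set, into triangles $\Delta$ with $\sum\sqrt{|\Delta|}\le C\sqrt{|Q|}$. This statement is affine invariant, so assume that $Q$ lies between concentric discs of radii 1 and 2.

Repeatedly bisect the boundary with respect to arc length plus turning angle. Stage $j$ adds $2^j$ triangles to the inscribed polygon. Each has two sides of length $\mathcal O(2^{-j})$ whose directions differ by $\mathcal O(2^{-j})$, so its area is $\mathcal O(8^{-j})$. The series $\sum_j2^j8^{-j/2}$ converges. □

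**Connections with existing work.** Chirp modulation has been advocated for MRI and radio interferometry, with chirp rates tied to the signal bandwidth [3]. The chirp (1) is heavily aliased and should be viewed as a pixelwise phase mask. Fourier sampling of shearlet expansions without a mask is studied in [15, 16]. We know of no earlier mask with bounded coherence for curvelets or shearlets.

In one variable, (2) is the classical bound of Hardy and Littlewood [10], valid for every badly approximable chirp rate. In several variables, Cosentino and Flaminio [11] and Marklof and Welsh [12] bound theta sums over dilates of axis-parallel boxes. Lemma 1 is standard in that theory, and dyadic decomposition of a sharp cutoff is used in [12]. The new feature here is uniformity over all aspect ratios and orientations.

Lemma 2 is a Liouville-type argument, close to Hines's use of anisotropic Hermitian forms to produce badly approximable complex numbers [13]. Lemma 3 is in the spirit of the uniform bound of Arkhipov and Oskolkov [14] for Hilbert sums with polynomial phase.

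## 4. OTHER MASKS

### 4.1. Classification of Chirps

The definitions of $d_\Theta$, $S$ and $\Lambda_A$, and the identity (9), carry over to any dimension $s$, with $\gamma(u)=2^{s/4}e^{-\pi|u|^2}$.

**Theorem 2.** *Let $s\ge2$ and let $\Theta$ be a real symmetric $s\times s$ matrix. The sums $S(\gamma)$ are bounded uniformly over $x_0$, $\xi$ and $\|A^{-1}\|\le1$ if and only if $s=2$ and*
$$\Theta=X+\sqrt D\,Y,$$
*where $X,Y$ are rational symmetric matrices, $D>0$ is rational, and $a^TYa=D\,b^TYb$ has no solution $a,b\in\mathbb Q^2$ other than $a=b=0$. In that case Theorem 1 holds for $d_\Theta$, with a constant depending on $\Theta$.*

Besides Mahler's compactness criterion for lattices, we use three published results.

- *Margulis* [17]: a nondegenerate indefinite real quadratic form in at least three variables that is bounded away from zero on nonzero integer vectors is a multiple of a rational form.
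- *Meyer* [18]: a nondegenerate indefinite rational quadratic form in at least five variables has a nontrivial rational zero.
- *Sierpiński* [19]: a compact connected metric space has no partition into a countable family of two or more nonempty closed sets.

*Proof.* *Sufficiency.* The condition forces $Y$ to be invertible. For $v=\Theta y-m$,
$$v^TY^{-1}v-2\sqrt D\,y\cdot v=(Xy-m)^TY^{-1}(Xy-m)-D\,y^TYy.\tag{17}$$
For integer $(y,m)\ne0$, the right side is a nonzero rational number with bounded denominator. As in Lemma 2, the nonzero vectors of all $\Lambda_A$ with $\|A^{-1}\|\le1$ are then bounded away from zero. So $\nu_\Theta<\infty$ and Lemma 4 applies.

*Necessity.* Up to constant phases, the coefficients $c_\lambda$ in (9) are distinct characters of $(\xi,x_0)$. The mean of $|S(\gamma)|^4$ is therefore $\sum_\lambda e^{-\pi|\lambda|^2}$. The multiples of a short vector would make this sum large. Hence there is a $c_0>0$ such that no $\Lambda_A$ with $\|A^{-1}\|\le1$ has a nonzero vector shorter than $c_0$.

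Let $\Lambda=\Lambda_I$, $a_t(y,v)=(e^{-t}y,e^tv)$ and $q(y,v)=y\cdot v$. By Mahler's criterion, the path $a_t\Lambda=\Lambda_{e^tI}$, $t\ge0$, is relatively compact in the space of unimodular lattices. Its limit set $\Omega$ as $t\to\infty$ is nonempty, compact and connected.

Take $\Lambda'\in\Omega$ and *any* invertible $A$. The image of $\Lambda'$ under $(p,w)\mapsto(A^{-1}p,A^Tw)$ is a limit of lattices $\Lambda_{e^tA}$. It too has no nonzero vector shorter than $c_0$. On the other hand,
$$\inf_A\big(|A^{-1}p|^2+|A^Tw|^2\big)=2|p\cdot w|.$$
To approach this infimum, take $A$ symmetric and very large on $w^\perp$, and optimize its eigenvalue along $w$. Thus $|q|\ge c_0^2/2$ on $\Lambda'\setminus\{0\}$. By Margulis's theorem, $q(\Lambda')$ generates a group $\kappa(\Lambda')\mathbb Z$ with $\kappa(\Lambda')>0$. Meyer's theorem now forces $s=2$.

Since $\Lambda'$ is unimodular, comparing Gram determinants shows that $\kappa(\Lambda')^4$ is rational. So $\kappa$ takes countably many values. Each level set is closed, because convergent Gram matrices with entries in $\frac\kappa2\mathbb Z$ are eventually constant. By Sierpiński's theorem, $\kappa$ is constant on $\Omega$.

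For large integers $t$, choose matrices $E_t\to I$ with $E_ta_t\Lambda\in\Omega$, and put $q_t(z)=q(E_ta_tz)$. Then $q_t$ maps $\Lambda\setminus\{0\}$ into $\kappa\mathbb Z\setminus\{0\}$. Since $a_t$ preserves $q$,
$$|q_t(z)-q(z)|\le\varepsilon_t|a_tz|^2,\qquad\varepsilon_t\to0.\tag{18}$$

The lattice $a_t\Lambda$ has a basis of bounded length. On the corresponding basis of $\Lambda$ and its pairwise sums, $q_{t+1}-q_t$ is $o(1)$ and lies in $\kappa\mathbb Z$. So it vanishes for large $t$, and $q_t$ is eventually a fixed form $q_\infty$. Substituting $z=(e^ty,e^{-t}v)$ in (18) and letting $t\to\infty$ shows that $q_\infty-q$ depends only on $v$:
$$q_\infty(y,v)=y\cdot v+v^TZv,\qquad Z=Z^T.$$

With $v=\Theta y-m$, the form $q_\infty/\kappa$ is rational in $(y,m)$ and has no nontrivial rational zero. Setting $y=0$ shows that $Z/\kappa$ is rational and invertible. Put
$$Y=-\kappa Z^{-1},\qquad\sqrt D=\frac1{2\kappa},\qquad X=\Theta-\sqrt D\,Y.$$
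Then $-q_\infty/\kappa$ is exactly the form (17). Its mixed terms show that $X$ is rational, and its terms in $y$ alone then show that $D$ is rational. The absence of nontrivial rational zeros is the stated condition. □

Note that the rotationally symmetric chirp $\exp(i\pi\alpha|x|^2)$ therefore qualifies exactly when $\alpha$ is an irrational element of $\mathbb Q(\sqrt D)$, for a positive squarefree integer $D$ with a prime factor congruent to 3 modulo 4.

### 4.2. Binary Masks

Some hardware can display only the values $\pm1$. For $N\ge4$, put $\delta=(\log N)^{-1/2}$, $\theta(x)=\sqrt3|x|^2/2$ and
$$U(\theta)=\max\{-1,\min\{1,\delta^{-1}\sin2\pi\theta\}\}.$$
Let $b(x)$, $x\in G$, be independent signs with means $U(\theta(x))$. This is a zone plate that is random only near the zone boundaries.

**Theorem 3.** *With probability at least $1-1/N$, the mask $b$ satisfies (2) and (6) for all bounded polygons, all atoms and all $\xi$, with the sums restricted to $G$ and with $C$ replaced by $C(\log N)^{1/4}$.*

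*Proof.* We may assume that $N$ is large. Let $W(\theta)=\max\{0,2-\delta^{-1}|\sin2\pi\theta|\}$, so that $W\ge1$ wherever $|U|<1$. The means of $U$ and $W$ are 0 and $\mathcal O(\delta)$.

Both functions have variation $\mathcal O(1)$ over a period, and their derivatives have variation $\mathcal O(1/\delta)$. Their $h$-th Fourier coefficients are thus $\mathcal O(\min\{|h|^{-1},\delta^{-1}h^{-2}\})$. By Lemmas 2 and 4, the $h$-th harmonic satisfies (2) with an extra factor $\sqrt{|h|}$.

Let $P$ be a bounded $k$-gon, and let $n_P$ count the points of $P\cap G$ at which $b$ is random. Summing over $h$ gives
$$\Big|\sum_{x\in P\cap G}U(\theta(x))e(\xi\cdot x)\Big|\le Ck\sqrt{|P|_+/\delta},\qquad n_P\le C\delta|P|_++Ck\sqrt{|P|_+/\delta}.\tag{19}$$

The sum with $b-U$ in place of $U$ is a trigonometric polynomial in $\xi$. By Bernstein's inequality, its supremum is at most twice its maximum on a fixed grid of $CN$ frequencies. For each $k$ there are at most $N^{2k}$ distinct sets $P\cap G$. Hoeffding's inequality and a union bound therefore show that, with probability at least $1-1/N$, all these sums are at most
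$$\min\{2n_P,\ C\sqrt{k\,n_P\log N}\}.$$
If the first term dominates in the bound (19) for $n_P$, use the second entry of this minimum. Otherwise use the first. Either way the result is at most $Ck(\log N)^{1/4}\sqrt{|P|_+}$, which proves the analogue of (2).

For (6), it suffices by (5) to treat $g=\gamma$. The Gaussian is a mixture of the indicators of the rectangles $\{|u_1|\le r_1,|u_2|\le r_2\}$, with density proportional to $r_1r_2e^{-\pi|r|^2}$. The image of such a rectangle under $u\mapsto x_0+Au$ meets $P$ in a $(k+4)$-gon $P'$. Because $\|A^{-1}\|\le1$, we have $|P'|_+\le4|\det A|(r_1+1)(r_2+1)$. Integrating the polygon bound over $r$ completes the proof. □

Table 1 compares the four masks considered in this paper.

**Table 1.** Largest value of $|P|_+^{-1/2}\big|\sum_{x\in P\cap G}\mathrm{mask}(x)\,e(\xi\cdot x)\big|$ over parallelograms $P$ and frequencies $\xi$. Bounds for random masks hold with high probability.

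| Mask | Type | Bound |
|---|---|---|
| Golay–Rudin–Shapiro | binary, deterministic | $\ge cN^{1/4}$ |
| Independent signs | binary, random | $\ge c(\log N)^{1/2}$ |
| Rounded chirp $b$ | binary, random | $\le C(\log N)^{1/4}$ |
| Chirp (1) | phase, deterministic | $\le C$ |

## 5. CONCLUSIONS

A single separable chirp makes partial Fourier imaging maximally incoherent with all atoms of bounded envelope norm and boundedly many sides, at every orientation and aspect ratio down to the pixel scale. The chirps with this property are exactly those arising from the anisotropic rational forms of Theorem 2, and none exists above two dimensions. Rounding gives binary masks whose coherence is of smaller order than that of independent signs.

The results are theoretical, the constants have not been optimized, and the selection of rows is still random. We do not know whether a binary mask can achieve bounded coherence on this class, or whether an analogue holds for Hadamard measurements.

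## 6. REFERENCES

[1] L. Gan, L. Liu, and Y.-C. Shen, "Golay sequence for partial Fourier and Hadamard compressive imaging," in *Proc. IEEE ICASSP*, 2013.

[2] T. Do, L. Gan, N. Nguyen, and T. Tran, "Fast and efficient compressive sensing using structurally random matrices," *IEEE Trans. Signal Processing*, vol. 60, pp. 139–154, 2012.

[3] G. Puy, P. Vandergheynst, R. Gribonval, and Y. Wiaux, "Universal and efficient compressed sensing by spread spectrum and application to realistic Fourier imaging techniques," *EURASIP J. Adv. Signal Process.*, 2012; arXiv:1110.5870.

[4] E. Candès and D. Donoho, "New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities," *Commun. Pure Appl. Math.*, vol. 57, pp. 219–266, 2004.

[5] K. Guo and D. Labate, "Optimally sparse multidimensional representation using shearlets," *SIAM J. Math. Anal.*, vol. 39, pp. 298–318, 2007.

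[6] D. Donoho, "Wedgelets: nearly minimax estimation of edges," *Ann. Statist.*, vol. 27, pp. 859–897, 1999.

[7] E. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inform. Theory*, vol. 57, pp. 7235–7254, 2011.

[8] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, vol. 53, 2021; arXiv:2005.06994.

[9] K. Gröchenig, *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

[10] G. H. Hardy and J. E. Littlewood, "Some problems of Diophantine approximation II," *Acta Math.*, vol. 37, pp. 193–239, 1914.

[11] S. Cosentino and L. Flaminio, "Equidistribution for higher-rank Abelian actions on Heisenberg nilmanifolds," *J. Mod. Dyn.*, vol. 9, pp. 305–353, 2015.

[12] J. Marklof and M. Welsh, "Bounds for theta sums in higher rank II," arXiv:2305.06995, 2023.

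[13] R. Hines, "Badly approximable numbers over imaginary quadratic fields," *Acta Arith.*, vol. 190, 2019.

[14] G. I. Arkhipov and K. I. Oskolkov, "On a special trigonometric series and its applications," *Mat. Sbornik*, vol. 134, pp. 147–157, 1987.

[15] G. Kutyniok and W.-Q Lim, "Optimal compressive imaging of Fourier data," *SIAM J. Imaging Sci.*, vol. 11, pp. 507–546, 2018.

[16] G. S. Alberti, A. Felisi, and I. Güleken, "On the sample complexity of Fourier compressed sensing: wavelets versus shearlets," arXiv:2607.20020, 2026.

[17] G. A. Margulis, "Formes quadratiques indéfinies et flots unipotents sur les espaces homogènes," *C. R. Acad. Sci. Paris*, vol. 304, pp. 249–253, 1987.

[18] J.-P. Serre, *A Course in Arithmetic*, Chapter IV. Springer, 1973.

[19] W. Sierpiński, "Un théorème sur les continus," *Tôhoku Math. J.*, vol. 13, pp. 300–303, 1918.
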